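# Equivalence and Complexity of Nested Circumscription Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Cadoli, Eiter and Gottlob showed that nested circumscription climbs the Polynomial Hierarchy as the depth grows, although prioritized circumscription, a nesting of arbitrary depth, is no harder than a single circumscription. We ask how much of a given nesting is essential. We consider sequences of circumscription policies that assign roles to whole predicates and are applied to a theory in turn, with no axioms added in between.

Over finite domains, three simple laws generate all equivalences between such nestings. Over arbitrary domains, two of them do. Both kinds of equivalence are decidable in polynomial time. The laws also yield, in polynomial time, a number that we call the *rank*. Over finite domains it is the least depth to which the nesting can be flattened, and the least number of successive preference relations that reproduce it. For every fixed nesting of rank $d\ge1$, model checking for ground theories is $\Pi^P_d$-complete and inference is $\Pi^P_{d+1}$-complete. As consequences, we characterize the nestings that are cumulative over finite domains, and we determine exactly which changes of role make nesting PSPACE-complete.

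## 1 Introduction

A circumscription [14, 11] is specified by a *policy*, which gives each predicate one of three roles: fixed, minimized or floating. Modular formalisms such as Lifschitz's nested abnormality theories [12] apply several policies, one after another. The basic case is an expression

$$\mathrm{CIRC}(\cdots \mathrm{CIRC}(\mathrm{CIRC}(\varphi;P_1;Z_1);P_2;Z_2)\cdots;P_k;Z_k). \tag{1}$$

We call the sequence of policies in (1) a *nesting*, and view it as an operator that can be applied to any theory $\varphi$.

Cadoli, Eiter and Gottlob [2] introduced the language $\mathcal L_{\mathrm{CIRC}}$, which contains these expressions. They proved that model checking for a circumscription of depth $k$ is $\Pi^P_k$-complete in the worst case, and PSPACE-complete if the depth is unbounded. They also observed that prioritized circumscription has the form (1) and yet stays in coNP. Their informal explanation is that prioritization never lets a minimized letter float again [2, Section 7.1].

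So depth alone does not tell us what a particular nesting costs. This suggests three questions, which to our knowledge have not been considered.

- When do two nestings have the same effect on every theory?
- How far can a given nesting be flattened, and what is its own complexity?
- Which changes of role are responsible for the cost of nesting?

We answer them for nestings of the form (1) whose policies, as usual in predicate circumscription, treat all ground atoms of a predicate alike.

**(1)** Three laws are sound and complete for equivalence over finite domains, and this equivalence is decidable in polynomial time. If a nesting of length $k$ is not equivalent to another one, then they differ on a ground theory with at most $k+2$ models (Theorem 3.5). When infinite domains are admitted, one law fails and the other two are complete (Theorem 5.2).

**(2)** Every nesting has a *rank*, computable in polynomial time. Over finite domains, the rank equals the least depth of an equivalent $\mathcal L_{\mathrm{CIRC}}$ schema. It also equals the least number of arbitrary preference relations whose successive application has the same effect (Theorem 4.5). No complexity assumption is needed for this.

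**(3)** The rank gives the exact complexity of every single nesting. For rank $d\geq 1$ and ground theories, model checking is $\Pi^P_d$-complete and inference is $\Pi^P_{d+1}$-complete (Theorem 4.6).

**(4)** Order the roles by fixed $<$ minimized $<$ floating, and prescribe which changes of role are permitted. If all of them go in the same direction, then model checking is coNP-complete at unbounded depth. Otherwise it is PSPACE-complete (Theorem 5.1). In particular, the change from minimized to floating is neither necessary nor, on its own, sufficient for PSPACE-hardness, unless coNP = PSPACE.

**(5)** Over finite domains, the nestings of rank at most one amount to a slight extension of prioritized circumscription. Every other nesting violates each of the rules Cut, Cautious Monotony and Or (Corollary 6.1).

Section 2 fixes notation. Section 3 treats the laws, and Section 4 treats rank and complexity. Section 5 deals with role changes, infinite domains and policies on single letters. Section 6 relates the results to prioritization and to earlier work on preferences, and Section 7 concludes.

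## 2 Preliminaries

Let $\Sigma$ be a finite set of predicates, which for simplicity are unary. An *interpretation* $M$ over a domain $D$ assigns a set $p^M\subseteq D$ to each $p\in\Sigma$. A *ground theory* is a propositional formula over the atoms $p(a)$, for $p\in\Sigma$ and $a$ in a finite domain $D$. Every set of interpretations over a finite domain is the set of models of a ground theory.

A *policy* is a pair $\pi=(P_\pi;Z_\pi)$ of disjoint subsets of $\Sigma$. The predicates in $P_\pi$ are minimized, those in $Z_\pi$ float, and the others are fixed. We put $V_\pi=P_\pi\cup Z_\pi$, and call $\pi$ *void* if $P_\pi=\emptyset$.

For $M,N$ over the same domain, let
$$L(M,N)=\{p\in\Sigma\mid p^M\not\subseteq p^N\}$$
be the set of predicates that lose an element on the way from $M$ to $N$. The usual preference relations of circumscription are then

$$
\begin{aligned}
N\le_\pi M &\iff L(M,N)\subseteq V_\pi \text{ and } L(N,M)\subseteq Z_\pi,\\
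N<_\pi M &\iff N\le_\pi M \text{ and } L(M,N)\cap P_\pi\neq\emptyset .
\end{aligned}\tag{2}
$$

Here $\le_\pi$ is a preorder and $<_\pi$ is its strict part.

For a set $S$ of interpretations over one domain and a binary relation $\prec$, let $\min_\prec S$ consist of the $M\in S$ for which no $N\in S$ has $N\prec M$. We write $S\pi$ for $\min_{<_\pi}S$. A *nesting* is a word $w=\pi_1\cdots\pi_k$ of policies, called its *stages*, and $Sw$ is obtained by applying the stages from left to right. If $S$ is the set of models of $\varphi$, then $Sw$ is the set of models of (1). The empty nesting is $\varepsilon$.

We write $u\equiv_{\rm fin}v$ if $Su=Sv$ for all sets $S$ over all finite domains. We shall often use the following immediate fact:

$$\text{If $\rho$ is a stage of $w$, then no two elements of $Sw$ are related by $<_\rho$.}\tag{3}$$

### 2.1 Complexity classes and circuits

Evaluating quantified Boolean formulas (QBFs) with $d$ alternating blocks, the outermost being universal, is $\Pi^P_d$-complete. For unbounded $d$ it is PSPACE-complete [7].

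Our circuits have $\land$ and $\lor$ gates of unbounded fan-in, and literals or constants as inputs. A $\Sigma_d$ circuit has $d$ alternating layers of gates with $\lor$ on top, and a $\Pi_d$ circuit has $\land$ on top. Let $f_{d,n}$ be the function computed by the $\Pi_d$ circuit that is a complete $n$-ary tree with distinct variables at its leaves.

Sipser's hierarchy theorem [15], later strengthened by Håstad [8], says that for fixed $d\geq1$ the functions $f_{d+1,n}$ have no circuits of depth $d$ and size polynomial in $n$. We use it in the following form.

**Proposition 2.1.** *For fixed $d\ge1$, the functions $f_{d,2^m}$ have no $\Sigma_d$ circuits of size $2^{O(m)}$.*

Indeed, a disjunction of $2^m$ such circuits would compute the dual of $f_{d+1,2^m}$ in depth $d$, and the other fan-ins are obtained by substituting constants.

## 3 Laws of Nesting

**Definition 3.1.** We write $\pi\sqsubseteq\rho$ if $Z_\pi\subseteq Z_\rho$ and $V_\pi\subseteq V_\rho$. We write $\pi\unlhd\rho$ if, in addition, $P_\pi\cap P_\rho\ne\emptyset$. Two policies are *comparable* if they are comparable under $\sqsubseteq$. A *chain* is a nesting whose stages are pairwise comparable.

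Thus $\sqsubseteq$ is the predicate-wise order given by fixed $<$ minimized $<$ floating. Note that $\pi\unlhd\pi$ unless $\pi$ is void.

The laws are as follows. They may be applied inside any nesting, and $u$ stands for an arbitrary nesting.

$$
\begin{array}{lll}
\text{(L1)} & (\emptyset;Z)=\varepsilon, & \\
\text{(L2)} & \rho\,u\,\pi=\rho\,u\,(P_\pi\setminus P_\rho;\,Z_\pi) & \text{if }\pi\sqsubseteq\rho,\\
\text{(L3)} & \pi\rho=\rho\pi & \text{if }\pi\sqsubseteq\rho .
\end{array}
$$

Law (L2) says that predicates already minimized under a more liberal policy may as well be fixed.

**Example 3.1.** In $(p;\emptyset)(q;p)$, the predicate $p$ is minimized and then floats. By (L3), this nesting equals $(q;p)(p;\emptyset)$, which is circumscription with $q$ prioritized over $p$. No such exchange applies to $(p;q)(q;p)$, whose stages are incomparable. □

### 3.1 Soundness

**Lemma 3.1.** *Let $w=\pi_1\cdots\pi_k$ be a nonempty chain, and let $\prec$ be the union of the relations $<_{\pi_i}$. Then $\prec$ is a strict partial order, and for finite $S$,*
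$$Sw=\min\nolimits_\prec S=\bigcap_i S\pi_i .$$

*Proof.* If $\pi\sqsubseteq\rho$, then $\le_\pi$ is contained in $\le_\rho$. Hence a $<_\pi$ step and a $<_\rho$ step compose, in either order, to a $<_\rho$ step. So $\prec$ is transitive, and it is clearly irreflexive.

No stage removes a $\prec$-minimal element of $S$. For any other $M\in S$ there is a $\prec$-minimal $N\in S$ with $N<_{\pi_i}M$ for some $i$. As $N$ is never removed, $M$ is gone after stage $i$. The second equality holds by the definition of $\prec$. □

**Proposition 3.2.** *Laws (L1) and (L2) hold over all domains, and (L3) holds over finite domains.*

*Proof.* Law (L1) is trivial, and (L3) follows from Lemma 3.1.

For (L2), let $\pi'=(P_\pi\setminus P_\rho;Z_\pi)$ and $M,N\in S\rho u$. If $N<_\pi M$, then $N\le_\rho M$. By (3) this is not strict, so $M$ and $N$ agree on $P_\rho$, and therefore $N<_{\pi'}M$. Conversely, $N<_{\pi'}M$ always implies $N<_\pi M$. □

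### 3.2 Trees of interpretations

All our counterexamples to equivalence, and the hard instances of Section 4, come from one construction.

Take a rooted tree, possibly infinite, in which each edge $e$ is labelled with a policy $\pi_e=(P_e;Z_e)$ such that $V_e=P_e\cup Z_e\neq\emptyset$. Let $E(x)$ be the set of edges between the root and the node $x$. Choose a set $\Omega$ and subsets $\Omega_e\subseteq\Omega$ such that

$$\Omega_e\not\subseteq\bigcup_{f\in E(x)}\Omega_f\qquad\text{whenever } e\notin E(x). \tag{4}$$

Unless we say otherwise, $\Omega$ is the set of edges and $\Omega_e=\{e\}$.

For each node $x$, define an interpretation $M_x$ over $\Omega\times\{0,1\}$:

- $(a,0)\notin p^{M_x}$ iff $a\in\Omega_e$ and $p\in V_e$ for some $e\in E(x)$;
- $(a,1)\in p^{M_x}$ iff $a\in\Omega_e$ and $p\in Z_e$ for some $e\in E(x)$.

Informally, going down an edge makes every kind of change that its policy allows.

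**Lemma 3.3.** *The interpretations $M_x$ are distinct. For any policy $\rho$, we have $M_y<_\rho M_x$ if and only if the path from $x$ to $y$ satisfies the following:*

- **(T1)** *every edge $e$ traversed upwards has $V_e\subseteq Z_\rho$;*
- **(T2)** *every edge $e$ traversed downwards has $\pi_e\sqsubseteq\rho$;*
- **(T3)** *some edge $e$ traversed downwards has $\pi_e\unlhd\rho$.*

*Proof.* The downward edges are those in $E(y)\setminus E(x)$, and the upward edges are those in $E(x)\setminus E(y)$. We claim that
$$L(M_x,M_y)=\bigcup_{e\text{ down}}V_e\ \cup\bigcup_{e\text{ up}}Z_e .$$
A predicate $p$ can lose $(a,0)$ only through a downward edge with $p\in V_e$, and it can lose $(a,1)$ only through an upward edge with $p\in Z_e$. This gives one inclusion.

For the other, let $e$ be a downward edge. By (4), some $a\in\Omega_e$ lies in no $\Omega_f$ with $f\in E(x)$, and every $p\in V_e$ loses $(a,0)$. If $e$ is an upward edge, apply (4) to $y$ instead. Then every $p\in Z_e$ loses some $(a,1)$. This proves the claim.

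Exchanging $x$ and $y$ gives
$$L(M_y,M_x)=\bigcup_{e\text{ down}}Z_e\ \cup\bigcup_{e\text{ up}}V_e .$$
For $x\neq y$, one of the two sets is nonempty. By (2), $M_y\le_\rho M_x$ is equivalent to (T1) and (T2). Under these conditions all the sets $Z_e$ on the path lie in $Z_\rho$, so strictness is equivalent to (T3). □

From now on we identify $x$ with $M_x$.

### 3.3 Completeness

We first decide whether a single stage is redundant.

**Lemma 3.4.** *Given nestings $s,t$ and a policy $\pi$, one can in polynomial time either derive $s\pi t=st$ from (L1)–(L3), or find a set $S$ of at most $|t|+2$ interpretations over a finite domain such that $Ss\pi t\ne Sst$.*

*Proof.* Apply the following steps as long as possible. Throughout, $\tau_1\cdots\tau_n$ denotes the current value of $t$.

1. Delete a void stage of $t$.
2. Suppose that $\sigma\unlhd\rho$, where either $\sigma$ is a stage of $t$ and $\rho$ is an earlier stage of $st$, or $\sigma$ is $\pi$ and $\rho$ is a stage of $s$. Replace $\sigma$ by $(P_\sigma\setminus P_\rho;Z_\sigma)$.
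3. If $\pi,\tau_1,\dots,\tau_{\ell-1}\sqsubseteq\tau_\ell$ for some $\ell\geq 1$, move $\tau_\ell$ from $t$ to the end of $s$.

Each step changes $s\pi t$ and $st$ only by applications of the laws. It also decreases the sum of $|t|$ and the sizes of all minimized sets. So the process ends in polynomial time, and by Proposition 3.2 it suffices to treat the final $s,\pi,t$.

If $\pi$ is void, (L1) completes the derivation. Otherwise, let $S$ be the set of nodes of the path
$$x\xrightarrow{\ \pi\ }y_0\xrightarrow{\ \tau_1\ }y_1\xrightarrow{\ \tau_2\ }\cdots\xrightarrow{\ \tau_n\ }y_n$$
with root $x$. Since Step 2 does not apply, (T3) fails for every stage of $s$, and so $Ss=S$. As $y_0<_\pi x$, we get $x\notin Ss\pi t$.

Now apply $t$ to $S$. By (T3), the stage $\tau_\ell$ can remove $y_j$ only if $\tau_r\unlhd\tau_\ell$ for some $r>j$. Since Step 2 does not apply, this forces $\ell\ge r>j$. Hence, for $j\geq 1$, the node $y_j$ is still present when $\tau_j$ is applied, and $y_{j-1}$ is absent afterwards.

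So when $\tau_\ell$ is applied, the only nodes $y_r$ left have $r\ge\ell-1$. If one of them satisfied $y_r<_{\tau_\ell}x$, then (T2) would make Step 3 applicable. Thus $x\in Sst$. □

**Theorem 3.5.** *For nestings $u$ and $v$, we have $u\equiv_{\rm fin}v$ if and only if $u=v$ is derivable from (L1)–(L3). This is decidable in polynomial time. If it fails, then $u$ and $v$ differ on a ground theory with at most $\min(|u|,|v|)+2$ models.*

*Proof.* Soundness is Proposition 3.2. Assume $k=|u|\le|v|=m$, and let $u_i$ and $v_j$ be the prefixes of $u$ and $v$ of lengths $i$ and $j$. In the list
$$u=v_0u,\quad v_1u,\quad\dots,\quad v_mu=vu_k,\quad vu_{k-1},\quad\dots,\quad vu_0=v, \tag{5}$$
any two neighbours have the form $st$ and $s\pi t$, in some order, with $|t|\le k$. Apply Lemma 3.4 to each such pair. Either we obtain a derivation of $u=v$, or we obtain a set $S$ with $|S|\le k+2$ on which two words of the list differ.

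In the second case, $u$ and $v$ differ on a subset of $S$. For if they agreed on all subsets, then (3) would give
$$Sv_ju=Sv_jv=Sv\qquad\text{and}\qquad Svu_i=Suu_i=Su=Sv$$
for all $i$ and $j$, so that all words in (5) would agree on $S$. □

## 4 Rank and Complexity

### 4.1 Reduced nestings

**Definition 4.1.** Let $w=\pi_1\cdots\pi_k$. For positions $i,j$, write $i\to j$ if $i<j$ and $\pi_i,\pi_j$ are incomparable. Let $F(i)$ be the set of positions reachable from $i$ along $\to$, including $i$ itself.

The *height* of $w$ is the largest number of positions on a $\to$-path, and is $0$ for $w=\varepsilon$. We call $w$ *reduced* if it has no void stage and
$$\pi_j\unlhd\pi_\ell\quad\text{implies}\quad \ell\in F(j). \tag{6}$$

In particular, in a reduced nesting $\pi_j\unlhd\pi_\ell$ implies $j\le\ell$.

**Lemma 4.1.** *Every nesting can be transformed by (L1)–(L3), in polynomial time, into a reduced one.*

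*Proof.* Void stages are deleted by (L1). Suppose that $\pi_j\unlhd\pi_\ell$ and $\ell\notin F(j)$. A stage outside $F(j)$ is comparable with every earlier stage in $F(j)$. So (L3) lets us move the stages in $F(j)$, in their order, to the end of the word. Now $\pi_\ell$ precedes $\pi_j$, and (L2) makes $P_{\pi_j}$ smaller. The total size of the minimized sets bounds the number of such rounds. □

**Example 4.1.** Write $[P]$ for $(P;\emptyset)$. The nesting $[p][q]$ is reduced and has height 2. One more stage can raise or lower this value. The nesting $[p][q][p,r]$ is reduced and has height 3: although $[p]\unlhd[p,r]$, the stage $[q]$ keeps the two apart. By contrast,
$$[p][q][p,q]=[p,q][p][q]=[p,q],$$
which has height 1. □

The next lemma is the layer decomposition of Cartier and Foata [3], applied to (L3).

**Lemma 4.2.** *A nesting of height $d$ can be transformed by (L3) into a concatenation of $d$ nonempty chains.*

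*Proof.* Put a position in layer $a$ if the longest $\to$-path ending there has $a$ positions. If $i\to j$, then $i$ is in a lower layer than $j$. So each layer is a chain. Moreover, two stages that occur in the wrong order of layers are comparable, so (L3) suffices to sort the word by layers. □

### 4.2 Embedding games into a reduced nesting

We now show that the full height of a reduced nesting can be put to use. The idea is to evaluate a game tree, one level for each position on a $\to$-path. The difficulty lies in the other stages. A model that has served its purpose may act again at a later, more liberal stage, and spoil the outcome. We prevent this by giving it a *tail* of further models, which remove it, and then each other, in time.

Let $w=\pi_1\cdots\pi_k$ be reduced, let $i_1\to\cdots\to i_d$ be any path with $d\ge1$, and let $n\geq1$. We label edges by positions, where the label $j$ stands for $\pi_j$.

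Start with the complete $n$-ary tree of depth $d$, whose nodes we call *game nodes*. The root has level $d$, and the bottom nodes have level $0$. The edges from level $a$ to level $a-1$ have label $i_a$.

Next, let $g$ be a game node other than the root, and let $j_0$ be the label of its incoming edge. List $F(j_0)$ as $j_0<j_1<\dots<j_r$, and attach below $g$ a new path
$$g=g_0\xrightarrow{\ j_1\ }g_1\xrightarrow{\ j_2\ }\cdots\xrightarrow{\ j_r\ }g_r .$$
The nodes $g_1,\dots,g_r$ form the tail of $g$.

For a set $A$ of game nodes of level 0, let $S_A$ consist of all nodes of the tree, tails included, except for the game nodes of level 0 outside $A$. A game node of level 0 is *winning* if it is in $A$. A higher game node is winning if none of the game nodes among its children is winning.

**Lemma 4.3.** *The root belongs to $S_Aw$ if and only if it is winning.*

*Proof.* Call a node *alive at* $\ell$ if it is in $S_A\pi_1\cdots\pi_{\ell-1}$. Say that $y$ *attacks* $x$ *at* $\ell$ if $y$ is alive at $\ell$ and $y<_{\pi_\ell}x$. Here $x$ may be any node. A node of $S_A$ is alive at $\ell$ exactly if it is not attacked at any position before $\ell$.

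**Claim A.** *If $y$ attacks $x$ at $\ell$ and is not a descendant of $x$, then $y$ attacks at $\ell$ every ancestor of $x$ up to and including the lowest common ancestor of $x$ and $y$.*

This holds because dropping upward edges from a path preserves (T1)–(T3).

**Claim B.** *For every tail and $1\le b\le r$, the node $g_{b-1}$ is not alive at any $\ell>j_b$.*

If $g_b$ is alive at $j_b$, it attacks $g_{b-1}$ there. Otherwise, since $g_b\in S_A$, it is attacked at some $\ell'<j_b$. The attacker is not a descendant of $g_b$: all labels below $g_b$ exceed $j_b$, so (T3) and (6) would give $\ell'>j_b$. By Claim A, $g_{b-1}$ is attacked at $\ell'$ too.

**Claim C.** *Let a game node $x$ of level $a$ be attacked at $\ell$ by a descendant $y$. If $y$ is in the tail of $x$, then $\ell>i_{a+1}$. Otherwise, $\ell=i_a$ and $y$ is a game node that is a child of $x$.*

The first statement follows from (T3) and (6), since all labels in the tail of $x$ exceed $i_{a+1}$.

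For the second, write $y=g_b$ with $b\geq0$, where $g$ is a game node strictly below $x$. Its incoming label is $j_0=i_c$ for some $c\le a$. The path from $x$ to $y$ has the labels
$$i_a,\ i_{a-1},\ \dots,\ i_c=j_0,\ j_1,\ \dots,\ j_b .$$
They all lie in $F(i_c)$. So (T3) and (6) give $\ell\in F(i_c)$. By (T2), no policy on this path is incomparable with $\pi_\ell$.

Suppose that $\ell\neq i_c$. Then $j_h\to\ell$ for some $h\ge0$. Since $y=g_b$ is alive at $\ell>j_h$, Claim B gives $b\ge h$. So $j_h$ is a label of the path, a contradiction.

Hence $\ell=i_c$. If $c<a$, the path contains the label $i_{c+1}$, and $i_c\to i_{c+1}$. If $b\ge1$, it contains $j_1$, and $i_c\to j_1$ because $j_1$ is the least element of $F(i_c)\setminus\{i_c\}$. Both cases are impossible. So $c=a$ and $b=0$, which proves the claim.

Now put $i_{d+1}=k+1$. Consider an attack on a game node $x$ of level $a$ at a position $\ell<i_{a+1}$. If the attacker were not a descendant of $x$, then by Claim A it would attack at $\ell$, as a descendant, a game node of level at least $a+1$. Claim C would then give $\ell\ge i_{a+1}$. So the attacker is a descendant of $x$. By Claim C it is a game node, it is a child of $x$, and $\ell=i_a$. Conversely, every such child that is alive at $i_a$ does attack $x$ at $i_a$.

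By induction on $a$, a game node of level $a$ is therefore alive at $i_{a+1}$ exactly if it is winning. The case $a=d$ is the lemma. □

The tree has a succinct description. Let $n=2^m$ with $m\ge1$. Name the game nodes of level $a$ by the bit strings of length $(d-a)m$, so that the names of ancestors are prefixes.

**Lemma 4.4.** *The sets $\Omega_e$ can be chosen with $|\Omega|\le2kd^2m$ so that the following holds. Given a propositional formula $\chi$ that defines the names of the nodes in $A$, a ground theory whose set of models is $S_A$ can be constructed in time polynomial in $k$, $m$, $|\Sigma|$ and $|\chi|$.*

*Proof.* Every edge enters a node $g_b$, where $b\geq 0$ and $g$ is a game node of some level $a$. Call $(a,b)$ the *slot* of this edge and of this node, and call the name $\alpha$ of $g$ their *address*. There are at most $dk$ slots. The slot determines the label, and the slot and the address together determine the edge. Put
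$$\Omega_e=\{(a,b,h,\alpha_h)\mid 1\le h\le|\alpha|\},$$
and let $\Omega$ be the union of these sets.

Each $E(x)$ contains at most one edge in each slot. The sets $\Omega_e$ are nonempty, they are disjoint for different slots, and they are incomparable under inclusion for different edges of one slot. Hence (4) holds.

Fix a slot. For the node with address $\alpha$ in this slot, the value of each ground atom is a constant, a bit $\alpha_h$, or its negation. Every bit of $\alpha$ is the value of some atom, since $V_e\ne\emptyset$. So the nodes of the slot are defined by a conjunction of literals and equivalences between literals. For the slot $(0,0)$, add $\chi$, written in the atoms that carry the address. The required theory is the disjunction of these formulas and a description of the root. □

### 4.3 The rank of a nesting

A *schema* is an expression built from a single formula variable by $\neg$, $\land$ and the operators $\mathrm{CIRC}(\,\cdot\,;P;Z)$, where $(P;Z)$ is a policy. Its instances are formulas of $\mathcal L_{\mathrm{CIRC}}$. Its *depth* is the largest number of CIRC operators on a branch of its syntax tree. Like a nesting, a schema acts on sets of interpretations.

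**Theorem 4.5.** *For every nesting $w$, the following numbers are equal:*

1. *the height of any reduced nesting $w'\equiv_{\rm fin}w$;*
2. *the least depth of a schema equivalent to $w$ over all finite domains;*
3. *the least $e$ such that, for each finite domain, there are binary relations $\prec_1,\dots,\prec_e$ on its interpretations with $Sw=\min_{\prec_e}\cdots\min_{\prec_1}S$ for all $S$.*

*This number, the* rank *of $w$, is computable in polynomial time.*

*Proof.* Let $w'\equiv_{\rm fin}w$ be reduced and of height $d$. By Lemmas 4.2 and 3.1, $w$ is equivalent to $d$ successive minimizations under strict partial orders, each of which is a conjunction of ordinary circumscriptions. So the numbers in items 2 and 3 are at most $d$.

For the converse, let $d\geq1$. We treat both items at once by allowing a schema to contain operators $\min_\prec$ for arbitrary relations $\prec$, which may depend on the domain. Build the tree of Section 4.2 for a longest path of $w'$, encoded as in Lemma 4.4. Since $w'$ is fixed, its domain has only $2^{O(m)}$ interpretations in all. Take the characteristic vector of $A$ as the input of a circuit.

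We claim that for a fixed schema $\theta$ of depth at most $e$, and for each interpretation $M$, the condition $M\in\theta(S_A)$ has both $\Sigma_{e+1}$ and $\Pi_{e+1}$ circuits of size $2^{O(m)}$.

For $e=0$, the condition is a constant or a literal. Assume the claim for $e$, and let $\theta$ have depth at most $e$. Membership of $M$ in $\min_\prec\theta(S_A)$ is expressed by
$$M\in\theta(S_A)\ \land\bigwedge_{N\prec M}N\notin\theta(S_A),$$
which gives a $\Pi_{e+1}$ circuit of size $2^{O(m)}$. For a schema of depth $e+1$, we have a Boolean combination of a bounded number of such circuits. Write it in disjunctive normal form, and distribute each conjunction over the top gates of its negated members. The result is a $\Sigma_{e+2}$ circuit of size $2^{O(m)}$. Applying this to the complement gives a $\Pi_{e+2}$ circuit. The claim follows.

By Lemma 4.3, membership of the root in $S_Aw$ is the function $f_{d,2^m}$, with all inputs negated if $d$ is odd. An equivalent schema of depth less than $d$ would thus contradict Proposition 2.1.

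Finally, the rank is computed by Lemma 4.1 and a longest-path computation in an acyclic graph. □

### 4.4 Complexity results

Fix a nesting $w$. In both problems below, the input contains a finite domain, listed explicitly, and a ground theory with set of models $S$. *Model checking* asks whether a given interpretation is in $Sw$. *Inference* asks whether a given ground formula holds throughout $Sw$. A nesting of rank 0 has no effect, so these are then the classical problems.

**Theorem 4.6.** *For every fixed nesting of rank $d\ge1$, model checking is $\Pi^P_d$-complete and inference is $\Pi^P_{d+1}$-complete.*

*Proof.* We may assume that $w$ is reduced and has height $d$.

(Membership) By Lemmas 4.2 and 3.1, $Sw=S_d$, where $S_0=S$ and $S_a=\min_{\prec_a}S_{a-1}$ for polynomial-time relations $\prec_a$. By induction, membership in $S_a$ is in $\Pi^P_a$. Inference says that every interpretation lies outside $S_d$ or satisfies the query, and so it is in $\Pi^P_{d+1}$.

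(Hardness) Let $\Phi=\forall X_d\,\exists X_{d-1}\cdots Q X_1\,\psi$ be a QBF with $m$ variables in each block. The names of the game nodes of level 0 are the assignments to $X_d,\dots,X_1$. Let $A$ be defined by $\psi$ if $d$ is even, and by $\neg\psi$ if $d$ is odd. Then the root is winning exactly if $\Phi$ is true. Lemmas 4.3 and 4.4 give the reduction to model checking.

For inference, let $\Phi$ have a further block $X_{d+1}$ of $m$ free variables. Take one copy of the tree for each assignment to $X_{d+1}$, with $A$ defined as before. Join the roots of the copies to a new top node by edges labelled $(\emptyset;\Sigma)$. Give these edges a slot of their own, and prefix every address with the assignment. The construction of Lemma 4.4 then yields a ground theory for the union of the sets $S_A$, and a formula $\gamma$ that defines the roots of the copies.

No stage of $w$ is void, so no stage lets all of $\Sigma$ float. By (T1), no stage relates nodes of different copies. Hence Lemma 4.3 applies to each copy separately, and $\neg\gamma$ is inferred exactly if $\forall X_{d+1}\neg\Phi$ is true. Deciding this is $\Pi^P_{d+1}$-hard. □

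For instance, model checking is coNP-complete for the first nesting of Example 3.1, and $\Pi^P_2$-complete for $(p;q)(q;p)$.

## 5 Further Issues

### 5.1 Restricted changes of role

There are six possible changes of role. Three of them go *up* in the order fixed $<$ minimized $<$ floating, and three go *down*. For a set $\Delta$ of changes, a *$\Delta$-nesting* is one in which, from each stage to the next, every predicate either keeps its role or undergoes a change in $\Delta$.

**Theorem 5.1.** *Fix $\Delta$, and let $\Sigma$ and a $\Delta$-nesting be part of the input.*

1. *If all changes in $\Delta$ go in the same direction, then model checking is coNP-complete and inference is $\Pi^P_2$-complete.*
2. *Otherwise, both problems are PSPACE-complete, even if each predicate changes its role at most once.*

*Proof.* In the first case every $\Delta$-nesting is a chain, and membership follows from Lemma 3.1. Hardness holds for a single non-void stage by Theorem 4.6; for inference this is the result of [5].

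In the second case, membership follows from [2, Theorems 3.1 and 3.2], which put both problems for $\mathcal L_{\mathrm{CIRC}}$ in PSPACE. For hardness, choose a downward and an upward change in $\Delta$, and define $\pi_1\cdots\pi_k$ as follows. One predicate is minimized throughout. For each $1\le i<k$, a predicate $p_i$ undergoes the downward change between stages $i$ and $i+1$, and a predicate $q_i$ undergoes the upward change there. No other changes occur.

For $i<j$, the predicate $p_i$ shows that $\pi_i\not\sqsubseteq\pi_j$, and $q_i$ shows that $\pi_j\not\sqsubseteq\pi_i$. So the nesting is reduced and has height $k$. The reductions in Theorem 4.6 are polynomial in $k$ and $|\Sigma|$ as well, and thus they encode arbitrary QBFs. □

The theorem also holds when roles are assigned to individual propositional letters. The upper bounds are the case of a one-element domain. For the lower bounds, give each ground atom the roles of its predicate.

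Two instances are worth noting. Nesting is PSPACE-complete when nothing ever floats. It is also PSPACE-complete when the same letters are minimized at every stage, and only the floating ones change.

### 5.2 Arbitrary domains

Write $u\equiv v$ if the second-order sentences (1) obtained from $u$ and $v$ are equivalent for every first-order sentence $\varphi$. We allow $\varphi$ to contain symbols outside $\Sigma$, which are fixed at all stages.

**Theorem 5.2.** *We have $u\equiv v$ if and only if $u=v$ is derivable from (L1) and (L2). This is decidable in polynomial time.*

*Proof.* Circumscription only compares structures that share their domain and the symbols outside $\Sigma$. So soundness follows from Proposition 3.2.

Any nonempty set of at most $|D|$ interpretations over $D$ is defined by
$$\exists y\bigwedge_{p\in\Sigma}\forall x\,\big(p(x)\leftrightarrow R_p(y,x)\big)$$
under a suitable interpretation of new binary predicates $R_p$. The argument with the list (5) holds over any domain. It therefore suffices, given $s,\pi,t$, either to derive $s\pi t=st$ from (L1) and (L2), or to separate the two words by a set of at most $|D|$ interpretations.

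Apply only Steps 1 and 2 from the proof of Lemma 3.4, as long as possible. If $\pi$ is then void, use (L1). If $t$ is empty, a single edge labelled $\pi$ separates the words. Otherwise, let $\tau$ be the first stage of $t$. As before, $Ss=S$ for the node set $S$ of any tree labelled with $\pi$ and $\tau$. At least one of the following cases applies.

- If $\pi=\tau$, then (L2) and (L1) delete the second of the two copies, and this derives the equation.
- If $\pi\not\sqsubseteq\tau$, let $S$ be the infinite path with root $x$ and labels $\pi,\tau,\tau,\dots$. Then $x\notin S\pi$. The stage $\tau$ removes every node other than $x$, and by (T2) it does not remove $x$. So $Sst=\{x\}$ and $x\notin Ss\pi t$.
- If $\tau\not\sqsubseteq\pi$, use the labels $\tau,\pi,\pi,\dots$. In the same way, $Ss\pi t=\{x\}$ and $x\notin Sst$.

This case analysis takes polynomial time. □

### 5.3 Policies on single letters

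Our completeness and hardness proofs use the fact that a predicate has many ground atoms. On a one-element domain the laws still hold, but further equivalences appear. For example, if $\Sigma=\{p,q\}$, then $(p;q)(q;p)$ coincides there with $(p;q)(q;\emptyset)$. Unless P = NP, such coincidences cannot be recognized efficiently.

**Proposition 5.3.** *Deciding whether two nestings are equivalent over a one-element domain is coNP-hard.*

*Proof.* We reduce from the complement of hypergraph 2-colourability, which is NP-complete [7]. Given a hypergraph with vertex set $U$ and nonempty hyperedges, let $\Sigma=U\cup\{p\}$ and $\pi=(p;U)$. Let $s$ consist of the stages $(p;U\setminus\{z\})$ for all $z\in U$, and $(H;\Sigma\setminus H)$ for all hyperedges $H$.

The nestings $s$ and $s\pi$ differ exactly if there are $N<_\pi M$ that no stage of $s$ relates in either direction. One implication is (3), and for the other we take $S=\{M,N\}$.

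Now $N<_\pi M$ says that $p$ is true in $M$ and false in $N$. The stages of the first kind fail to relate such a pair exactly if $M$ and $N$ differ on every $z\in U$. Given this, the stage for $H$ fails to relate them exactly if $M$ is not constant on $H$. So the nestings differ if and only if the hypergraph is 2-colourable. □

## 6 Comparison to Other Ways of Combining Preferences

### 6.1 Prioritized circumscription

In prioritized circumscription [11], a predicate that changes its role passes from floating through minimized to fixed. Chains are only slightly more general. By (L3), the stages of a chain can be listed in decreasing order, and by (L2) each predicate then needs to be minimized at most once. The only additional freedom is that a floating predicate may become fixed without being minimized. Lemma 3.1 is the corresponding version of Lifschitz's decomposition of a prioritized circumscription into a conjunction of parallel ones.

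Prioritized circumscription obeys the rules of preferential inference of Kraus, Lehmann and Magidor [9]. In terms of sets of models, three of these rules read as follows.

- *Cut:* if $Sw\subseteq T\subseteq S$, then $Sw\subseteq Tw$.
- *Cautious Monotony:* if $Sw\subseteq T\subseteq S$, then $Tw\subseteq Sw$.
- *Or:* $(S\cup T)w\subseteq Sw\cup Tw$.

Among nestings, any one of them forces prioritization in the above sense.

**Corollary 6.1.** *For a nesting $w$, the following are equivalent, where (ii)–(v) refer to all finite domains: (i) $w$ has rank at most 1; (ii) $w$ is equivalent to a chain; (iii) $w$ satisfies Cut; (iv) $w$ satisfies Cautious Monotony; (v) $w$ satisfies Or.*

*Proof.* A nesting of height at most 1 is a chain, so (i) implies (ii). Minimization under a strict partial order on a finite set satisfies all three rules [9], so (ii) implies (iii)–(v) by Lemma 3.1.

If (i) fails, we may assume that $w$ is reduced and has a path $i_1\to i_2$. Build the tree of Section 4.2 for this path with $n=1$. It has game nodes $x,y,z$ of levels $2,1,0$. Let $S=S_{\{z\}}$ and $T=S_\emptyset=S\setminus\{z\}$.

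The tail of $z$ is nonempty, so Claim B gives $Sw\subseteq T$. By Lemma 4.3, $x\in Sw\setminus Tw$, and Cut fails. Also, $S$ is the union of $\{x,y\}$ and $S\setminus\{x\}$, and $\{x,y\}w=\{y\}$ by Lemma 3.3. So Or fails.

Finally, build the tree for the path consisting of $i_1$ alone, with game nodes $y,z$, and define $S,T$ in the same way. Again $Sw\subseteq T$, but now $y\in Tw\setminus Sw$. So Cautious Monotony fails. □

### 6.2 Preference algebras and sequential choice

Andréka, Ryan and Schobbens [1] give a complete set of equational laws for generalized prioritization. Their operators combine several preference relations into one. By Theorem 4.5, no single relation describes a nesting of rank at least 2.

For database preference queries, Chomicki [4, Theorem 4.2] proves that minimizations under two strict partial orders commute on finite sets if one order contains the other, and that the larger order then absorbs the smaller. This covers the case $P_\pi\subseteq P_\rho$ of (L3). The soundness of our laws is elementary and close to such known facts. The contribution of Section 3 is their completeness.

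Manzini and Mariotti [13] study choice by the successive application of binary relations. Item 3 of Theorem 4.5 is the natural measure for such procedures, here applied to set-valued choice. The redundancy of one step in a sequence has been studied for lexicographic belief revision by Liberatore [10], where redundancy of the last formula is coNP-complete. The passage from bounded quantifier alternation to circuits of constant depth, which we used in Theorem 4.5, goes back to [6, 15].

## 7 Conclusion

The bounds of [2] describe the hardest nestings of each depth. For nestings of predicate policies over finite domains, we have replaced depth by an invariant that describes each nesting exactly. It is found by rewriting with three laws. It determines how far the nesting can be flattened, where its reasoning problems lie in the Polynomial Hierarchy, and whether its inference relation is preferential.

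Several questions remain open.

- For policies on single letters we have only shown that equivalence is coNP-hard. Its exact complexity is not settled here.
- Nested abnormality theories add axioms between the stages, and $\mathcal L_{\mathrm{CIRC}}$ allows Boolean connectives there. A complete set of laws for such schemata would extend Theorem 3.5.
- Over infinite domains (L3) fails, and our proof of Theorem 4.5 does not apply. It would be interesting to find the invariant that measures the second-order quantifier complexity of a given nesting in that setting.

## References

1. H. Andréka, M. Ryan and P.-Y. Schobbens. Operators and laws for combining preference relations. *Journal of Logic and Computation* 12(1):13–53, 2002.
2. M. Cadoli, T. Eiter and G. Gottlob. Complexity of nested circumscription and nested abnormality theories. arXiv:cs/0207072, 2002. Journal version in *ACM Transactions on Computational Logic* 6(2):232–272, 2005. Numbering refers to the arXiv version.
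3. P. Cartier and D. Foata. *Problèmes combinatoires de commutation et réarrangements.* Lecture Notes in Mathematics 85, Springer, 1969.
4. J. Chomicki. Preference queries. arXiv:cs/0207093, 2002.
5. T. Eiter and G. Gottlob. Propositional circumscription and extended closed-world reasoning are $\Pi^P_2$-complete. *Theoretical Computer Science* 114(2):231–245, 1993.
6. M. Furst, J. Saxe and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory* 17:13–27, 1984.
7. M. Garey and D. Johnson. *Computers and Intractability.* Freeman, 1979.
8. J. Håstad. Almost optimal lower bounds for small depth circuits. In *Proc. STOC*, pages 6–20, 1986.
9. S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44:167–207, 1990.
10. P. Liberatore. Can we forget how we learned? Doxastic redundancy in iterated belief revision. arXiv:2402.15445, 2024.
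11. V. Lifschitz. Computing circumscription. In *Proc. IJCAI*, pages 121–127, 1985.
12. V. Lifschitz. Nested abnormality theories. *Artificial Intelligence* 74(2):351–365, 1995.
13. P. Manzini and M. Mariotti. Sequentially rationalizable choice. *American Economic Review* 97(5):1824–1839, 2007.
14. J. McCarthy. Circumscription: a form of non-monotonic reasoning. *Artificial Intelligence* 13:27–39, 1980.
15. M. Sipser. Borel sets and circuit complexity. In *Proc. STOC*, pages 61–69, 1983.
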